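\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Iso}{P_{\mathit{Iso}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\p}[1]{\mathit{#1}}

\title{On the Preservation of Distance in Stable Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marek and Remmel \cite{mr03} gave a single $\mathrm{DATALOG}^{\neg}$ program whose stable models, over a suitable database, correspond one-to-one to the accepting computations of any polynomial time Turing machine. They showed that its supported models serve equally well. We ask whether such a correspondence can preserve Hamming distance. We consider encodings in which the instance is supplied bit by bit as facts and the solution is read bit by bit from the model. The {\em stretch} of an encoding is the largest number of atoms that change per changed bit. Under the stable semantics, one program encodes every search problem with polynomial time checkable solutions so that no auxiliary atom ever changes. Under the supported semantics, the least stretch of a polynomial size encoding of the $n$-bit strings of odd weight, or of weight $\lfloor n/2\rfloor$, is $\Theta(\log n/\log\log n)$. Under the stable semantics with at most $w\leq n$ atoms in each positively recursive component, it is $\Theta(\log n/\log(w+\log n))$. The lower bounds come from a trade-off between the depth of a circuit that checks certificates of parity and the average sensitivity of the certificates.
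\end{abstract}

\section{Introduction}\label{intro}

In Answer Set Programming, a search problem is represented by a program whose models stand for its solutions \cite{mt99,nie99}. Schlipf \cite{sch95} showed that Stable Logic Programming (SLP) \cite{gl88} captures the decision problems in $\mathit{NP}$. Marek and Remmel \cite{mr03} carried this over to search problems by means of one program, $P_{\mathit{Trg}}$, whose stable models are in bijection with the accepting computations of a machine described in the extensional database. They also proved that, over these databases, every supported model of $P_{\mathit{Trg}}$ is stable. By this measure, Supported Logic Programming (SuLP) is exactly as expressive as SLP.

A bijection preserves the number of solutions, but it need not preserve the distances between them. A stable model of $P_{\mathit{Trg}}$ records the tape at every step. If the machine leaves its input in place, then changing one input symbol changes an atom for every step of the computation. Distances matter when one repairs a model after an update of the database, or looks for a solution close to a given one. They also matter for local search, which is known to suffer from long chains of dependent variables \cite{pr03}. The purpose of this paper is to find out whether close solutions can always be given close models, and whether SLP and SuLP are still equivalent when this is required.

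To state the question exactly we need some definitions. A {\em search problem} assigns to each instance $\sigma\in\{0,1\}^n$ a set of solutions $S_\sigma\subseteq\{0,1\}^{r(n)}$, where $r$ is a polynomial and the relation $s\in S_\sigma$ is decidable in polynomial time. The accepting computations considered in \cite{mr03} can be written in this form. We regard $\p{Sol}_n=\{(\sigma,s): |\sigma|=n,\ s\in S_\sigma\}$ as a set of strings with the Hamming distance $\dist$, and we put
\[
\p{data}(\sigma)=\{\p{data}(i,\sigma_i):1\leq i\leq n\},\qquad
\p{out}(s)=\{\p{out}(i,s_i):1\leq i\leq r(n)\}.
\]
Let ``model'' mean either stable model or supported model. An {\em encoding} of the problem at length $n$ consists of a finite propositional program $P_n$, with no $\p{data}$ atom in a head, and a map $M$ defined on $\p{Sol}_n$ such that
\begin{enumerate}
\item for every $\sigma$, the $\p{out}$ atoms of each model of $P_n\cup\p{data}(\sigma)$ form the set $\p{out}(s)$ for some $s\in S_\sigma$, and
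\item $M(\sigma,s)$ is a model of $P_n\cup\p{data}(\sigma)$ whose $\p{out}$ atoms form $\p{out}(s)$.
\end{enumerate}
The encoding is {\em one-to-one} if $P_n\cup\p{data}(\sigma)$ has no models besides the $M(\sigma,s)$. A family of encodings is {\em uniform} if $P_n$ is the grounding of a fixed program over a database computed in time polynomial in $n$. The {\em stretch} of an encoding is the least $L\geq 0$ such that
\[
|M(u)\,\triangle\,M(u')|\leq L\cdot\dist(u,u')\quad\mbox{for all } u,u'\in\p{Sol}_n .
\]
Each changed bit changes two $\p{data}$ or $\p{out}$ atoms. So the stretch is at least 2 whenever $\p{Sol}_n$ has two elements.

We shall use four problems. In {\sc Odd} and {\sc Half}, the solutions are the $n$-bit strings of odd weight and of weight $\lfloor n/2\rfloor$ respectively, whatever $\sigma$ is. {\sc Parity} is a decision problem: $r(n)=0$, and $\sigma$ has a solution exactly when its weight is odd. In {\sc Ham}, $\sigma$ is the adjacency matrix of a directed graph and the solutions are the adjacency matrices of its Hamiltonian cycles. For {\sc Ham} we let $n$ range over the even squares.

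Our results are as follows. There is a single program $\Iso$ which gives every search problem a uniform one-to-one encoding in SLP with stretch at most 2 (Theorem \ref{iso}). In SuLP, every polynomial size encoding of any of the four problems has stretch $\Omega(\log n/\log\log n)$. The difference is due to positive recursion, and we determine how much of it is needed. If the strongly connected components of the positive dependency graph have at most $w$ atoms, then polynomial size encodings of these problems in SLP have stretch $\Omega(\log n/\log(w+\log n))$ (Theorem \ref{lower}). For {\sc Odd}, {\sc Half} and {\sc Parity}, and for every $w\leq n$, the program $\Iso$ attains these bounds up to a constant factor (Theorem \ref{upper}).

The lower bounds hold for encodings that are neither uniform nor one-to-one. Only the size of the program limits the number of auxiliary atoms and the length of the clauses. Two restrictions are built into our definition, however. First, the instance and the solution appear bit by bit, whereas the general definition in \cite{mr03} permits arbitrary polynomial time coding and decoding. Some such restriction is necessary, since the coding could otherwise compute the parity itself. Second, the model is a function of the instance and the solution. We prove nothing about a solver that chooses among several models according to its past.

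The main work is in Theorem \ref{trade}. Suppose that each $x\in\{0,1\}^n$ is given a certificate of its parity, of length $N\geq n$, and that certificates are checked by circuits of depth $d$ and size $N$. If flipping one bit of $x$ changes $L$ bits of the certificate on average, then
\[
L+1=\Omega\left(\frac{\log n}{d\,(d+\log\log N)}\right).
\]

The closest earlier results are of three kinds. First, Lifschitz and Razborov \cite{lr06} showed, assuming $\mathrm{P}\not\subseteq\mathrm{NC}^1/\mathrm{poly}$, that logic programs cannot be turned into equivalent formulas of polynomial size without new atoms. With new atoms there are efficient one-to-one translations \cite{ja06}. Our separation allows new atoms and needs no unproved assumption. Second, parity requires large constant depth circuits \cite{ha86}, and Emdin, Kulikov, Mihajlin and Slezkin \cite{ekms22} proved that a CNF encoding of parity with $k$ auxiliary variables needs $\Omega(2^{n/(k+1)}/n)$ clauses. That bound is empty once $k\geq n$, while ours persists for polynomially many auxiliary variables and for every constant depth. Third, the cost of small changes has been studied for particular objects. Berger et al.\ \cite{bkptw22} gave history-independent assignments of workers to tasks with polylogarithmic switching cost, and Kuszmaul \cite{ku23} proved a nearly logarithmic lower bound. Such an assignment is one kind of certificate for the size of a set, whereas Theorem \ref{trade} covers every kind that small constant depth circuits can check. Wang and Yoshida \cite{wy26} study how solutions of Boolean constraint satisfaction problems move when a constraint is deleted. There the constraints are the input, while here they are ours to design.

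Theorem \ref{iso} is easy, and its idea is not new. It adapts the saturation technique of Eiter and Gottlob \cite{eg95} to programs without disjunction. The same effect occurs in the usual program for Hamiltonian cycles \cite{nie99}, where every vertex is ``reached'' in every stable model, and a related use of positive recursion underlies \cite{lr06}.

\section{Technical preliminaries}\label{prel}

A propositional program is a finite set of clauses
\[
a\leftarrow b_1,\ldots,b_k,\neg c_1,\ldots,\neg c_l .
\]
Its {\em size} is the number of occurrences of atoms in it. A set $M$ of atoms is a {\em supported model} if it equals the set of heads of the clauses whose bodies are true in $M$. The {\em reduct} with respect to $M$ is formed by deleting each clause that has some $c_i\in M$ and erasing the negated atoms from the other clauses. The set $M$ is a {\em stable model} if it is the least model of its reduct. When we ground a $\mathrm{DATALOG}^{\neg}$ program over a database, we omit every instance whose body contains an extensional atom, other than a $\p{data}$ atom, that is missing from the database. This affects neither kind of model.

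The {\em positive dependency graph} has an arc from $a$ to each $b_i$, for each clause as above. The {\em recursion size} of the program is the largest number of atoms in a strongly connected component of this graph. A {\em loop} is a nonempty set $\Lambda$ of atoms in which every atom is joined to every atom by a path of positive length inside $\Lambda$. We shall use the theorem of Lin and Zhao \cite{lz04}:
\begin{quote}
$M$ is stable if and only if $M$ is supported and, for every loop $\Lambda$ that meets $M$, some clause with its head in $\Lambda$ and no $b_i$ in $\Lambda$ has its body true in $M$.
\end{quote}

Unless we say otherwise, a {\em circuit} has AND and OR gates of unbounded fan-in, and its inputs are literals and constants. A {\em $t$-CNF} is an ordered conjunction of disjunctions, each of at most $t$ literals on distinct variables. We write $x^i$ for the string $x$ with bit $i$ flipped, and we call $x$ and $x^i$ {\em adjacent}. The {\em average sensitivity} of $g:\{0,1\}^n\rightarrow\{0,1\}^N$ is $\E\,\dist(g(x),g(x^i))$, where both $x$ and $i$ are uniform. A {\em $p$-random} subset of a set contains each element independently with probability $p$.

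Every real function on $\{0,1\}^n$ has a Fourier expansion $f(x)=\sum_T\hat f(T)(-1)^{\sum_{i\in T}x_i}$. We need Parseval's identity and two of its standard consequences \cite{od14}. The first is
\begin{equation}\label{infl}
\sum_i\E\,(f(x)-f(x^i))^2=4\sum_T|T|\,\hat f(T)^2 .
\end{equation}
For the second, let $f'$ arise from $f$ by fixing the variables outside a set $J$ uniformly at random. Then, for $T'\subseteq J$,
\begin{equation}\label{restr}
\E\,\widehat{f'}(T')^2=\sum_{T:\,T\cap J=T'}\hat f(T)^2 .
\end{equation}
We also need the theorem of Friedgut, Kalai and Naor \cite{fkn02}:
\begin{quote}
There is an absolute constant $c_0$ such that for every $f:\{0,1\}^n\rightarrow\{0,1\}$ there is a function $\ell$, which is $0$, $1$ or a literal, with $\E(f-\ell)^2\leq c_0\sum_{|T|\geq2}\hat f(T)^2$.
\end{quote}

Logarithms are to base 2. We write $H$ for Shannon entropy and $h$ for the binary entropy function. The function $h$ is concave, $h(\alpha)\geq2\min(\alpha,1-\alpha)$, and $h(0.1)<1/2$. For a string $Z$, we write $Z_R$ for the bits in the set $R$ and $Z_{-R}$ for the remaining bits.

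\section{Uniform coding of tests by a Logic Program}\label{code}

The database of $\Iso$ describes a {\em test system}, which consists of counters and tests. A counter is either a {\em leaf}, which copies a specified bit of $\sigma$ or $s$, or it is {\em free} and may take any value in $\{0,\ldots,n\}$. A {\em valuation} for $\sigma$ is a pair $(s,\kappa)$, where $s\in\{0,1\}^{r(n)}$ and $\kappa$ gives the counters values that obey these rules. Tests are of two kinds.
\begin{enumerate}
\item A {\em list} is a set of pairs $(X,W)$. It is passed if $\kappa(X)=W$ for at least one of its pairs.
\item A {\em network} is a circuit of binary NAND gates. Each of its input nodes reads a bit of $\sigma$, a bit of $s$, or a binary digit of a counter. It is passed if its output is 1. Different networks share no nodes.
\end{enumerate}
Counters, tests and nodes are named by distinct constants. The database $\p{edb}$ of a test system consists of all true instances of the following predicates:\\
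$\p{pos}(I)$ for ``$1\leq I\leq r(n)$'',\\
$\p{bit}(V)$ for ``$V$ is 0 or 1'',\\
$\p{neq}(V,W)$ for ``$V$ and $W$ are different members of $\{0,\ldots,n\}$'',\\
$\p{nand}(U,V,W)$ for ``$U$ and $V$ are bits and $W=1-UV$'',\\
$\p{leaf}(X)$ for ``$X$ is a leaf'',\\
$\p{range}(X,W)$ for ``$X$ is a free counter and $0\leq W\leq n$'',\\
$\p{readsData}(X,I)$ for ``the leaf or input node $X$ reads $\sigma_I$'',\\
$\p{readsOut}(X,I)$ for ``the leaf or input node $X$ reads $s_I$'',\\
$\p{test}(C)$ for ``$C$ is a test'',\\
$\p{meets}(C,X,W)$ for ``the pair $(X,W)$ is in the list $C$'',\\
$\p{node}(C,G)$ for ``$G$ is a node of the network $C$'',\\
$\p{root}(C,G)$ for ``$G$ is the output node of $C$'',\\
$\p{gate}(G,G1,G2)$ for ``$G$ is a gate with inputs $G1$ and $G2$'', and\\
$\p{digit}(G,X,W,V)$ for ``$G$ reads a digit of the counter $X$, and this digit is $V$ when $X$ has value $W$''.

The clauses of $\Iso$ fall into five groups.
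\begin{description}
\item[Group 1.] This clause chooses the string $s$.\\
(1.1) $\p{out}(I,V)\leftarrow\p{pos}(I),\p{bit}(V),\p{bit}(W),\p{neq}(V,W),\neg\p{out}(I,W)$
\item[Group 2.] These clauses give each counter one value. The first two use the device by which $P_{\mathit{Trg}}$ selects an instruction.\\
(2.1) $\p{count}(X,W)\leftarrow\p{range}(X,W),\neg\p{other}(X,W)$\\
(2.2) $\p{other}(X,W)\leftarrow\p{range}(X,W),\p{neq}(V,W),\p{count}(X,V)$\\
(2.3) $\p{count}(X,V)\leftarrow\p{leaf}(X),\p{readsData}(X,I),\p{bit}(V),\p{data}(I,V)$\\
(2.4) $\p{count}(X,V)\leftarrow\p{leaf}(X),\p{readsOut}(X,I),\p{bit}(V),\p{out}(I,V)$
\item[Group 3.] These clauses evaluate the tests.\\
(3.1) $\p{val}(G,V)\leftarrow\p{node}(C,G),\p{readsData}(G,I),\p{bit}(V),\p{data}(I,V)$\\
(3.2) $\p{val}(G,V)\leftarrow\p{node}(C,G),\p{readsOut}(G,I),\p{bit}(V),\p{out}(I,V)$\\
(3.3) $\p{val}(G,V)\leftarrow\p{digit}(G,X,W,V),\p{count}(X,W)$\\
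(3.4) $\p{val}(G,W)\leftarrow\p{gate}(G,G1,G2),\p{nand}(U,V,W),\p{val}(G1,U),\p{val}(G2,V)$\\
(3.5) $\p{ok}(C)\leftarrow\p{root}(C,G),\p{val}(G,1)$\\
(3.6) $\p{ok}(C)\leftarrow\p{meets}(C,X,W),\p{count}(X,W)$
\item[Group 4.] Once a network is passed, this clause gives each of its nodes both values, so that the model keeps no trace of the evaluation.\\
(4.1) $\p{val}(G,V)\leftarrow\p{node}(C,G),\p{bit}(V),\p{ok}(C)$
\item[Group 5.] This constraint requires every test to be passed.\\
(5.1) $\p{fail}\leftarrow\p{test}(C),\neg\p{ok}(C),\neg\p{fail}$
\end{description}

Let $B$ consist of $\p{edb}$, the atoms $\p{ok}(C)$ for all tests $C$, and the atoms $\p{val}(G,0)$ and $\p{val}(G,1)$ for all nodes $G$. Let $\p{cnt}(\kappa)$ consist of the atoms $\p{count}(X,\kappa(X))$ for all counters $X$, and the atoms $\p{other}(X,W)$ for all free $X$ and all $W\in\{0,\ldots,n\}\setminus\{\kappa(X)\}$.

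\section{Main Results}\label{results}

We begin with the models of $\Iso$.

\begin{proposition}\label{models}
The stable models of $\Iso\cup\p{edb}\cup\p{data}(\sigma)$ are exactly the sets
\[
B\cup\p{data}(\sigma)\cup\p{out}(s)\cup\p{cnt}(\kappa),
\]
where $(s,\kappa)$ is a valuation for $\sigma$ that passes all tests. Every loop consists of $\p{val}$ and $\p{ok}$ atoms of one network. If there are no networks, then the stable and the supported models coincide.
\end{proposition}
Proof: Let $M$ be stable. The atom $\p{fail}$ cannot be in $M$, since it would have no support. Hence (5.1) forces every $\p{ok}(C)$ into $M$. By (1.1), $M$ contains exactly one of $\p{out}(i,0)$ and $\p{out}(i,1)$. Let $X$ be a free counter. If $M$ had no atom $\p{count}(X,W)$, it would have no atom $\p{other}(X,W)$, and (2.1) would be violated. If $M$ had two, it would contain every $\p{other}(X,W)$, and the two would have no support. Therefore the $\p{out}$, $\p{count}$ and $\p{other}$ atoms of $M$ form $\p{out}(s)\cup\p{cnt}(\kappa)$ for some valuation $(s,\kappa)$.

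Now take any valuation, and any set that contains every $\p{ok}(C)$ and whose $\p{out}$, $\p{count}$ and $\p{other}$ atoms form $\p{out}(s)\cup\p{cnt}(\kappa)$. In its reduct Group 5 disappears, and Groups 1 and 2 derive exactly $\p{out}(s)\cup\p{cnt}(\kappa)$. Group 3 then derives the correct value of each node, and derives $\p{ok}(C)$ exactly for the tests that are passed. Clause (4.1) adds the remaining $\p{val}$ atoms of the networks that are passed. Nothing more follows, because networks share no nodes. Thus the least model of the reduct contains every $\p{ok}(C)$ if and only if all tests are passed, and in that case it is the displayed set. This proves both directions of the first claim.

The second claim is read off the clauses. The third follows from it by the theorem of Lin and Zhao. \hfill$\Box$

\begin{theorem}\label{iso}
Under the stable semantics, $\Iso$ gives every search problem a uniform one-to-one encoding in which
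\[
M(\sigma,s)=B\cup\p{data}(\sigma)\cup\p{out}(s)
\]
and $B$ depends only on the problem and on $n$. In particular, $|M(u)\triangle M(u')|=2\,\dist(u,u')$ for all $u,u'\in\p{Sol}_n$.
\end{theorem}
Proof: By the usual simulation of machines by circuits, we can construct in time polynomial in $n$ a network that decides whether $s\in S_\sigma$. Apply Proposition \ref{models} to the system with this one test and no counters. \hfill$\Box$

\medskip
This construction fails for supported models, since (3.5) and (4.1) can support each other. Our next theorem will show that every other construction of polynomial size fails as well. The example to keep in mind is a family of two circuits, which check certificates of even weight and of odd weight.

\begin{theorem}\label{trade}
There is an absolute constant $c>0$ with the following property. Let $N\geq n\geq16$ and $d\geq1$. Let $\cal V$ be a family of at most $N$ circuits in the variables $x\in\{0,1\}^n$ and $y\in\{0,1\}^N$, each of depth at most $d$ and with at most $N$ gates. Let $g:\{0,1\}^n\rightarrow\{0,1\}^N$. Suppose that
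\begin{enumerate}
\item for every $x$, some $V\in\cal V$ accepts $(x,g(x))$, and
\item no $V\in\cal V$ accepts two pairs $(x,y)$ and $(x',y')$ with $x$ and $x'$ adjacent.
\end{enumerate}
Then the average sensitivity $L$ of $g$ satisfies
\[
L+1\geq\frac{c\,\log n}{d\,(d+\log\log N)} .
\]
\end{theorem}

The proof uses four lemmas. Lemmas \ref{switch} and \ref{erase} show that if a small circuit is sensitive to every bit of a string, then a sparse random set of erased bits can largely be recovered from the others. Lemmas \ref{scale} and \ref{channel} show that if $L$ is small, then on some subcube $g$ is a list of literals and constants, up to two corrections. The first correction may be long, but it hardly helps to recover erased bits. The second is too short to help. Fixing both leaves a small circuit that is sensitive to every bit, and this gives a contradiction.

After the corrections are fixed we have no control over the distribution of the input. We therefore need a switching lemma in which the restricted variables take their values from an arbitrary string $z$.

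The {\em canonical decision tree} of a $t$-CNF under a partial assignment $\rho$ is defined as follows. If $\rho$ satisfies every disjunction, the tree is the leaf 1. Otherwise let $D$ be the first disjunction that $\rho$ does not satisfy. If $D$ has no free variable, the tree is the leaf 0. If it has some, the tree queries all of them in order and continues with the extended assignment. We say that these variables are {\em queried for} $D$.

Consider a list of $t$-CNFs in a set $U$ of variables, a string $z\in\{0,1\}^U$ and a set $R\subseteq U$. The {\em guessing procedure} first fixes the variables outside $R$ at their values in $z$. It then repeats the following step as long as some formula has a path in its canonical tree that queries at least $t$ variables.
\begin{quote}
Take the first such formula and its first such path from the root to a leaf. For each variable on the path, queried for $D$ say, {\em guess} the value that makes its literal in $D$ true. Then fix all variables on the path at their values in $z$.
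\end{quote}
Let $Q\subseteq R$ be the set of guessed variables, and let $F\subseteq Q$ be the set of those whose guess differs from $z$. At the end, each formula has a decision tree of depth less than $t$ in the free variables $R\setminus Q$. Observe that the choices and guesses in a step depend only on the variables fixed before that step and on their values.

The next proof adapts Razborov's counting proof of the switching lemma; see \cite{be94}, and \cite{imp12} for lists of formulas. Here we count only the wrong guesses.

\begin{lemma}\label{switch}
Suppose that the list has at most $2^t$ formulas. Let $0<\beta\leq1$ and $p=1/(4t\cdot48^{1/\beta})$. For every $z$, if $R$ is a $p$-random subset of $U$, then $\E|F|\leq\beta p|U|+2$.
\end{lemma}
Proof: Consider the sets $R$ for which $|Q|=q$ and $|F|=f$. List $Q$ in the order in which it was queried. The {\em code} of $R$ records
\begin{enumerate}
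\item for each member of $Q$, its answer on the chosen path and whether it is in $F$,
\item for each member of $Q$, whether it ends a path, ends only the queries for a disjunction, or ends neither,
\item for each member of $F$, its position in the disjunction for which it was queried, and
\item for each path, the index of its formula.
\end{enumerate}
There are at most $q/t$ paths. So the number of codes is at most $4^q\cdot3^q\cdot t^f\cdot2^q=24^qt^f$.

We claim that $z$, the code and the set $R'=R\setminus F$ determine $R$. We recover $Q$ one disjunction at a time. Suppose that the variables queried before $D$ are known, and let $\rho$ be the partial assignment under which the current path reaches $D$. Define $\rho'$ by giving the recorded answers to the earlier variables of the current path, and the values in $z$ to the variables of earlier paths and to all other variables outside $R'$. Then $\rho'$ is known. It extends $\rho$, and the additional variables are the members of $F$ that have not yet been queried.

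The disjunctions before $D$ are satisfied by $\rho$, and hence by $\rho'$. If an additional variable occurs in $D$, then it is free under $\rho$, so it is queried for $D$. Its guess is wrong, so $z$ makes its literal in $D$ false. Thus $D$ is the first disjunction of the current formula that $\rho'$ does not satisfy, and we can identify it. The variables queried for $D$ are those of its variables that are free under $\rho'$, together with those at the recorded positions. This proves the claim.

The probability of $R$ is $(p/(1-p))^f\leq(2p)^f$ times that of $R'$. Summing over $R'$ and the codes gives
\[
\Pr[\,|Q|=q,\ |F|=f\,]\leq24^q(2tp)^f .
\]
The outcomes with $|F|\leq\beta|Q|$ contribute at most $\beta\,\E|R|=\beta p|U|$ to $\E|F|$. Since $f/\beta\leq2^{f/\beta}$, the other outcomes contribute at most
\[
\sum_{f\geq1}f\sum_{1\leq q<f/\beta}24^q(2tp)^f\leq\sum_{f\geq1}f\,(48^{1/\beta}\cdot2tp)^f=\sum_{f\geq1}f\,2^{-f}=2 .
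\]
\hfill$\Box$

The next lemma is in the spirit of the Satisfiability Coding Lemma \cite{ppz99} and of the entropy arguments in \cite{mw19}. It applies to every depth and every distribution.

\begin{lemma}\label{erase}
Let $C$ be a circuit in $m$ variables, of depth at most $d$ and with at most $2^t$ gates. Put $\eta=(4t\cdot48^{20d})^{-d}$ and assume $\eta m\geq20(t+4)$. Let $Z$ be a random string such that always $C(Z)\neq C(Z^i)$ for all $i$. If $R$ is an $\eta$-random set of variables independent of $Z$, then
\[
H(Z_R\mid R,Z_{-R})\leq\eta m/2 .
\]
\end{lemma}
Proof: Take $\beta=1/(20d)$ and $p$ as in Lemma \ref{switch}, so that $\eta=p^d$. Let $R_0$ be the set of all variables, and let $R_j$ be a $p$-random subset of $R_{j-1}$, all independently of $Z$. We may take $R=R_d$.

Fix a value $z$ of $Z$. The {\em height} of a gate is the length of the longest path to it from an input. We define sets $U_j\subseteq R_j$ such that, when the variables outside $U_j$ are fixed as in $z$, every input and every gate of height at most $j$ has a decision tree of depth at most $t$. Start with $U_0=R_0$. Given $U_{j-1}$, each gate of height $j$, or its negation, is a $t$-CNF in the variables $U_{j-1}$. Choose these formulas by some rule that depends only on $U_{j-1}$ and the values fixed so far. Run the guessing procedure on them with the set $U_{j-1}\cap R_j$. It yields sets $Q_j$ and $F_j$, and we put $U_j=(U_{j-1}\cap R_j)\setminus Q_j$.

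Given $R_1,\ldots,R_{j-1}$, the set $U_{j-1}\cap R_j$ is a $p$-random subset of $U_{j-1}$. Lemma \ref{switch} therefore gives $\E|F_j|\leq\beta p^jm+2$. Given $R_1,\ldots,R_j$, each member of $F_j$ lies in $R$ with probability $p^{d-j}$. Moreover $|U_d|\leq t$, because on input $z$ the decision tree for $C$ has to query every free variable. Define
\[
W=\bigl(R\cap(F_1\cup\cdots\cup F_d)\bigr)\cup\{i\in U_d:z_i=1\}.
\]
Then $W\subseteq R$ and
\[
\E|W|\leq\sum_{j=1}^dp^{d-j}(\beta p^jm+2)+t\leq\frac{\eta m}{20}+4+t\leq\frac{\eta m}{10}.
\]

The sets $R_1,\ldots,R_d$ and $W$, together with $z_{-R}$, determine $z$. To see this, replay the construction. Whenever a variable is fixed, either it lies outside $R$ and its value is given, or it has just been guessed and $W$ tells us whether the guess is wrong. At the end $W$ supplies the values on $U_d$. Since $R_1,\ldots,R_d$ are independent of $Z$, we obtain
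\begin{align*}
H(Z_R\mid R,Z_{-R})&=H(Z_R\mid R_1,\ldots,R_d,Z_{-R})\leq H(W\mid R)\\
&\leq\sum_i\eta\,h\bigl(\Pr[i\in W]/\eta\bigr)\leq\eta m\,h(0.1)\leq\eta m/2 .
\end{align*}
\hfill$\Box$

We now turn to the map $g$. Fix an integer $K\geq2$. For a map $g$ with Boolean coordinates $g_1,\ldots,g_N$, put
\[
\Gamma(g)=\sum_{j=1}^N\ \sum_{|T|\geq2}\min(|T|,K)\,\hat g_j(T)^2 .
\]
We find a subcube on which $\Gamma$ is small by averaging over a geometric sequence of scales, as is done in lower bounds for dynamic data structures \cite{fs89}.

\begin{lemma}\label{scale}
Let $g:\{0,1\}^n\rightarrow\{0,1\}^N$ have average sensitivity $L$, where $n\geq16$. Then the restriction $g'$ of $g$ to some subcube of dimension $m\geq\sqrt n$ satisfies
\[
\Gamma(g')\leq m\cdot\frac{L(\log K+5)}{\log n}.
\]
\end{lemma}
Proof: Given $m$, choose a uniform set $J$ of $m$ variables and fix the others uniformly at random. For a nonempty set $T$, let $X=|T\cap J|$ and $\mu=\E X=|T|m/n$. We have $\E[X(X-1)]\leq\mu^2$, and $X\leq X(X-1)$ when $X\geq2$. Hence
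\[
\E\bigl[\min(X,K)\cdot{\bf 1}_{X\geq2}\bigr]\leq\min(\mu^2,\mu,K).
\]
By (\ref{restr}), it follows that
\[
\frac{\E\,\Gamma(g')}{m}\leq\sum_j\sum_{T\neq\emptyset}\frac{|T|}{n}\,\hat g_j(T)^2\,\min(\mu,1,K/\mu).
\]
Let $m$ run over the powers of 2 between $\sqrt n$ and $n$. There are at least $(\log n)/4$ of them. For fixed $T$, the number $\mu$ doubles with $m$. So the values of $\min(\mu,1,K/\mu)$ add up to at most 2 over $\mu<1$, at most $\log K+1$ over $1\leq\mu\leq K$, and at most 2 over $\mu>K$. By (\ref{infl}), $\sum_j\sum_T(|T|/n)\hat g_j(T)^2=L/4$. Thus the sum of $\E\,\Gamma(g')/m$ over these $m$ is at most $L(\log K+5)/4$. Some $m$ and some subcube are no worse than the average. \hfill$\Box$

\begin{lemma}\label{channel}
Put $\varepsilon=1/(900\pi^2(c_0+1))$. Let $g:\{0,1\}^m\rightarrow\{0,1\}^N$ satisfy $\Gamma(g)\leq\varepsilon m$, and let $Z$ be uniform in $\{0,1\}^m$. Then there are a map $\ell$, each of whose $N$ coordinates is a constant or a literal, and a random string $Y\in\{0,1\}^N$, jointly distributed with $Z$, such that
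\begin{enumerate}
\item[(a)] $\E\,\dist(Y,\,g(Z)\oplus\ell(Z))\leq m/K$, and
\item[(b)] $\sum_iH(Z_i\mid Z_{-i},Y)\geq0.9\,m$.
\end{enumerate}
\end{lemma}
Proof: Choose $\ell_j$ for $g_j$ by the theorem of Friedgut, Kalai and Naor, and let $e_j=g_j-\ell_j$. Then $|e_j|=g_j\oplus\ell_j$ and $\sum_j\E e_j^2\leq c_0\Gamma(g)$. Also $\hat e_j(T)=\hat g_j(T)$ whenever $|T|\geq2$. Let $f_j$ be the part of the Fourier expansion of $e_j$ with $|T|\leq K$. Parseval's identity and (\ref{infl}) give
\begin{align}
\sum_j\E\,(e_j-f_j)^2&\leq\varepsilon m/K,\label{tail}\\
\sum_i\sum_j\E\,(f_j(Z)-f_j(Z^i))^2&\leq4\Bigl(\sum_j\E e_j^2+\Gamma(g)\Bigr)\leq4(c_0+1)\varepsilon m .\label{smooth}
\end{align}
In (\ref{smooth}), the term $\sum_j\E e_j^2$ accounts for the sets with $|T|=1$.

We obtain $Y$ by rounding the $|f_j|$ at random. Let $\varphi$ be 0 on $[0,1/3]$, be $\pi/2$ on $[2/3,\infty)$, and be linear with slope $3\pi/2$ in between. Put $\theta_j(z)=\varphi(|f_j(z)|)$. Given $Z=z$, let the bits $Y_j$ be independent with $\Pr[Y_j=1]=\sin^2\theta_j(z)$.

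If $|e_j(z)-f_j(z)|\leq1/3$, then $Y_j=|e_j(z)|$ with certainty. By Markov's inequality and (\ref{tail}), the expectation in (a) is at most $9\varepsilon m/K\leq m/K$.

For (b), fix $i$ and a value of $Z_{-i}$. Let $z$ and $z^i$ be its two completions, and let $\nu$ and $\nu'$ be the corresponding distributions of $Y$. Define $\delta\geq0$ by $\delta^2=\sum_j(\theta_j(z)-\theta_j(z^i))^2$. By independence,
\[
\sum_y\sqrt{\nu(y)\nu'(y)}=\prod_j\cos(\theta_j(z)-\theta_j(z^i))\geq1-\delta^2/2 .
\]
Here we used that the factors lie in $[0,1]$ and that $\cos\alpha\geq1-\alpha^2/2$. Hence $\sum_y(\sqrt{\nu(y)}-\sqrt{\nu'(y)})^2\leq\delta^2$, and the Cauchy--Schwarz inequality gives $\sum_y|\nu(y)-\nu'(y)|\leq2\delta$. For this value of $Z_{-i}$, the entropy of $Z_i$ given $Y$ is therefore
\[
\sum_y\frac{\nu(y)+\nu'(y)}{2}\;h\!\left(\frac{\nu(y)}{\nu(y)+\nu'(y)}\right)\geq\sum_y\min(\nu(y),\nu'(y))\geq1-\delta .
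\]
By (\ref{smooth}), the mean of $\delta^2$ over $i$ and $Z_{-i}$ is at most $(3\pi/2)^2\cdot4(c_0+1)\varepsilon=1/100$. So the mean of $\delta$ is at most $0.1$, which proves (b). \hfill$\Box$

\medskip\noindent
Proof of Theorem \ref{trade}: Put $t=\lceil\log N\rceil\geq4$, take $\eta$ as in Lemma \ref{erase}, and let $K=\lceil20t/\eta\rceil$. Then $\log K=O(d(d+\log\log N))$, so it suffices to prove that $L+1=\Omega(\log n/\log K)$. If $\eta\sqrt n<20(t+4)$, then $\sqrt n<2K$ and this is immediate. So assume $\eta\sqrt n\geq20(t+4)$. We shall show that $L>\varepsilon\log n/(\log K+5)$.

Suppose not. By Lemma \ref{scale}, there is a subcube of dimension $m\geq\sqrt n$ on which $\Gamma\leq\varepsilon m$. Restrict $g$ and the circuits to this subcube; both hypotheses of the theorem remain true. Take $Z$, $\ell$ and $Y$ from Lemma \ref{channel}. Let $V$ be the first circuit of $\cal V$ that accepts $(Z,g(Z))$, and let
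\[
A=Y\oplus g(Z)\oplus\ell(Z).
\]
We can describe $A$ by listing the positions of its ones and then an end marker. This is a prefix code over $N+1$ letters. By Lemma \ref{channel}(a), its expected length is at most $m/K+1$. Since $\log(N+1)\leq2t$ and $t\leq\eta m/20$, we get
\begin{equation}\label{advice}
H(A,V)\leq2t(m/K+1)+t\leq0.1\,\eta m+0.15\,\eta m=0.25\,\eta m .
\end{equation}

Now condition on values of $Y$, $A$ and $V$, and consider the function
\[
C(z)=V(z,\ \ell(z)\oplus Y\oplus A).
\]
It arises from $V$ by substituting constants and literals for inputs. So it is a circuit of depth at most $d$ with at most $2^t$ gates. For every value of $Z$ compatible with the conditioning, $C(Z)=V(Z,g(Z))=1$. By the second hypothesis, $C(Z^i)=0$ for all $i$. Let $R$ be an $\eta$-random set, independent of $Z$ and $Y$. Applying Lemma \ref{erase} to each conditional distribution of $Z$, we find that $H(Z_R\mid R,Z_{-R},Y,A,V)\leq0.5\,\eta m$. Together with (\ref{advice}), this gives
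\[
H(Z_R\mid R,Z_{-R},Y)\leq0.75\,\eta m .
\]
On the other hand, conditioning does not increase entropy, so the chain rule and Lemma \ref{channel}(b) give
\[
H(Z_R\mid R,Z_{-R},Y)\geq\sum_i\Pr[i\in R]\cdot H(Z_i\mid Z_{-i},Y)\geq0.9\,\eta m .
\]
This is a contradiction. \hfill$\Box$

\medskip
We can now return to logic programs.

\begin{theorem}\label{lower}
Consider an encoding of {\sc Odd}, {\sc Half}, {\sc Parity} or {\sc Ham} at length $n$ by a program of size at most $N$, where $N\geq n$.
\begin{enumerate}
\item Under the supported semantics, its stretch is $\Omega(\log n/\log\log N)$.
\item Under the stable semantics, if the recursion size is at most $w$, its stretch is $\Omega(\log n/\log(w+\log N))$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}
Proof: We may assume that $n$ is large. For each problem we define a number $k$ and at most $k+1$ maps $\tau_a$ from $\{0,1\}^k$ to pairs $(\sigma,s)$.
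\begin{itemize}
\item For {\sc Odd}, let $k=n-1$ and $a\in\{0,1\}$. Put $\sigma=0^n$ and $s=xa$.
\item For {\sc Parity}, let $k=n-1$ and $a\in\{0,1\}$. Put $\sigma=xa$.
\item For {\sc Half}, let $k=\lfloor n/2\rfloor$ and $0\leq a\leq k$. Put $\sigma=0^n$ and $s=x\,1^{k-a}\,0^{n-2k+a}$.
\item For {\sc Ham}, let $n=(2k+2)^2$ and $a\in\{0,1\}$, and write $x_0=a$. Let $\sigma$ be the complete directed graph on $\mathbb{Z}_{k+1}\times\{0,1\}$, and let $s$ consist of the arcs from $(i,e)$ to $(i+1,e\oplus x_i)$. These arcs form a Hamiltonian cycle exactly when $x_0+\cdots+x_k$ is odd.
\end{itemize}
In every case $\log k=\Omega(\log n)$, and each bit of $\tau_a(x)$ is a constant or a literal of $x$. For each $x$ there is exactly one $a$ with $\tau_a(x)\in\p{Sol}_n$; call this element $u(x)$. Adjacent strings require different values of $a$, and $\dist(u(x),u(x^i))\leq8$.

Represent a set of atoms by its characteristic string $y$, and put $g(x)=M(u(x))$. If the stretch is $L$, then $g$ has average sensitivity at most $8L$. Let $V_a(x,y)$ state that, for $(\sigma,s)=\tau_a(x)$, the set $y$ is a model of $P_n\cup\p{data}(\sigma)$ whose $\p{out}$ atoms form $\p{out}(s)$. Some $V_a$ accepts $(x,g(x))$. Moreover $V_a(x,y)=1$ implies $\tau_a(x)\in\p{Sol}_n$. So both numbered hypotheses of Theorem \ref{trade} hold.

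Under the supported semantics, $V_a$ is the conjunction of the following conditions: each $\p{data}$ atom and each $\p{out}$ atom has the prescribed value, each clause is satisfied, and each true atom other than a $\p{data}$ atom is the head of a clause with a true body. Each condition is a disjunction of conjunctions of literals. So $V_a$ has depth 3 and $O(N)$ gates.

Under the stable semantics we add the condition of Lin and Zhao for each loop $\Lambda$. It says that all atoms of $\Lambda$ are false or one of certain bodies is true, so it costs two more gates and keeps the depth at 3. Each loop lies in one strongly connected component, so there are at most $N2^w$ loops.

Now apply Theorem \ref{trade} with $k$ variables, $d=3$, and size parameter $O(N)$ or $O(N2^w)$ respectively, padding $y$ with zeros. This gives the stated bounds for $8L+1$. Since $L\geq2$, they hold for $L$. \hfill$\Box$

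\medskip
The same proof, with $d=2$, applies to satisfiability. Suppose that a CNF formula of size $n^{O(1)}$ defines the solutions of {\sc Odd} or {\sc Half} with the help of auxiliary variables. However one satisfying assignment is chosen for each solution, some distance between solutions is multiplied by $\Omega(\log n/\log\log n)$.

\begin{theorem}\label{upper}
For {\sc Odd}, {\sc Half} and {\sc Parity}, and for $1\leq w\leq n$, one can compute in time polynomial in $n$ a database over which $\Iso$ is a one-to-one encoding under the stable semantics, with recursion size at most $w$ and stretch $O(\log n/\log(w+\log n))$. For $w=1$, it is also a one-to-one encoding under the supported semantics, with the same models.
\end{theorem}
Proof: For an integer $b$ with $2\leq b\leq n$, take a tree with $n$ leaves, at most $b$ children per vertex, and height $\lambda=\lceil\log n/\log b\rceil$. Its vertices are the counters. The leaves copy the bits of $s$, or those of $\sigma$ in the case of {\sc Parity}, and the inner vertices are free. One list requires the value of the root to be a permitted weight. The remaining tests will say that each inner counter equals the sum of its children.

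Then $\kappa$ is determined by $(\sigma,s)$, and Proposition \ref{models} gives a one-to-one encoding. A counter can change only if a leaf below it changes, and each changed counter accounts for at most four atoms. So the stretch is at most $4(\lambda+1)+2$. It remains to test the sums with $\log b=\Omega(\log(w+\log n))$.

One sum can be tested by a network with $O(b\log n)$ nodes. With one such network for each inner vertex, Proposition \ref{models} bounds the recursion size by $c_1b\log n$ for a constant $c_1\geq1$. If $w\geq(2c_1\log n)^2$, we use these networks with $b=\lfloor w/(c_1\log n)\rfloor\geq\sqrt w$.

Otherwise $\log(w+\log n)=O(\log\log n)$. We take $b=\max(2,\lfloor\log n/\log\log n\rfloor)$ and use lists alone. Let $X_0$ be an inner vertex with children $X_1,\ldots,X_k$, and let $q$ be one of the first $2\lceil\log n\rceil+1$ primes. For each tuple $(a_0,\ldots,a_k)$ of residues modulo $q$ with $a_0\not\equiv a_1+\cdots+a_k$, include the list
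\[
\{(X_j,W):0\leq j\leq k,\ 0\leq W\leq n,\ W\not\equiv a_j\!\!\pmod q\}.
\]
This list is failed exactly when the counters have the residues $a_0,\ldots,a_k$. So all the lists for $X_0$ are passed if and only if $\kappa(X_0)$ and $\kappa(X_1)+\cdots+\kappa(X_k)$ are congruent modulo each of our primes. Both numbers lie between 0 and $n^2$, and the product of the primes exceeds $n^2$, so this means that they are equal. Since $q=O(\log^2n)$, there are at most $q^{b+1}=n^{O(1)}$ tuples for each $q$ and $X_0$. There are no networks, so by Proposition \ref{models} the recursion size is 1 and the supported models are the stable ones. \hfill$\Box$

\begin{corollary}\label{tight}
For each of {\sc Odd}, {\sc Half} and {\sc Parity}, the least stretch attainable by encodings of polynomial size is $2$ in SLP and $\Theta(\log n/\log\log n)$ in SuLP. In SLP with recursion size at most $w$, where $1\leq w\leq n$, it is $\Theta(\log n/\log(w+\log n))$. The same holds if the encodings are required to be one-to-one.
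\end{corollary}

In particular, for these three problems, polynomial size and bounded stretch can be achieved together in SLP exactly when the permitted recursion size is $n^{\Omega(1)}$.

We close by noting that Theorem \ref{trade} is tight, up to an absolute constant factor, for every fixed $d\geq2$ and suitable $N=n^{O(1)}$. The parity of $O((\log n)^{d-1})$ bits has polynomial size circuits of depth $d$ with an AND gate on top \cite{ha86}. Take a tree of degree $\lceil\log n\rceil^{d-1}$ over the bits of $x$, and let $g(x)$ list the parities of its subtrees. This certificate can be checked in depth $d$, and its average sensitivity is at most $1+\log n/((d-1)\log\log n)$. We do not know the optimal stretch of {\sc Ham} in SuLP.

\end{document}
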